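# Minimax confidence intervals conditional on selection by Akaike's information criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long confidence intervals must be to remain valid given the model selected by Akaike's information criterion, however improbable that selection is. The data are independent and identically distributed. The likelihood is smooth, of fixed dimension and possibly misspecified, the parameter set is compact, and the derivatives of the log-likelihood have exponential moments. Selection is nested or among all subsets of a largest model, and the target is a linear combination of the pseudo-true parameters of the selected model. Using a known regularity bound, but no randomization or data splitting, we construct an interval with finite-sample conditional coverage over a nonparametric class. Its expected length is $O(n^{-1/2})$ where the information identity holds and $O(n^{-1/2}\log n)$ in general. No method avoids the logarithm at a regular distribution for which the selected model is adequate but its estimator is asymptotically correlated with the estimators of the omitted coefficients. Given a selection of probability $e^{-r}$, the length is at most of order $\{(1+r)/n\}^{1/2}$, and of order $n^{-1/2}+r/n$ under the information identity. Neither bound can be improved in general; the second is attained in a two-by-two table.

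**Key words:** Akaike information criterion; conditional coverage; minimax rate; misspecification; post-selection inference; pseudo-true value.

## 1 Introduction

Whether an interval can be trusted given the selected model depends on distributions under which that model would seldom have been selected. The data do not tell the analyst that such a distribution is absent.

Charkhi & Claeskens (2018) developed conditional inference for the criterion of Akaike (1973) in general likelihood models. Their results are pointwise when a true model exists. For misspecified models they state uniform results for regions of radius $O(n^{-1/2})$. These are derived under the similarity condition of Vuong (1989), which makes all candidates fit the population equally well, and which they treat as the conservative case. We ask what can be achieved without that condition and with no lower bound on the selection probability.

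For normal errors, exact conditional inference is available (Fithian et al., 2014; Lee et al., 2016), also after selection by information criteria (Rügamer & Greven, 2018; Lin & Li, 2023). Kivaranovic & Leeb (2021) showed that polyhedral intervals typically have infinite expected length; see Hoff & Tokdar (2025) for a related obstruction when the largest normal mean is selected. Beyond normality, results for unrandomized selection usually bound the selection probability away from zero or multiply the coverage error by it (Tibshirani et al., 2018; Andrews et al., 2024). Rasines & Young (2023) single out vanishing selection probabilities as an open direction. Moderately rare events have been handled by randomizing the selection (Tian & Taylor, 2018; Panigrahi, 2018; Wang et al., 2024), which changes the selected model. Simultaneous intervals (Berk et al., 2013; Bachoc et al., 2020) are uniformly valid, but not conditionally so.

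We obtain matching upper and lower bounds for the criterion as it is ordinarily used, under the conditions listed in the abstract. They depend on one number $\gamma$, the size of the asymptotic covariance between the post-selection estimator and the full-model estimators of the omitted coefficients. This number vanishes when the largest model is correct. The orders of the optimal lengths are as follows.

| | $\gamma=0$ | $\gamma>0$ |
|---|---|---|
| Expected length | $n^{-1/2}$ | $n^{-1/2}\log n$ |
| Length given a selection of probability $e^{-r}$ | $n^{-1/2}+r/n$ | $\{(1+r)/n\}^{1/2}$ |

One interval attains all four orders without knowledge of $\gamma$ or $r$. The lower bounds for expected length hold at every regular distribution for which the selected model is adequate. Those in the second row are worst-case bounds, and the term $r/n$ is shown to be necessary by example. To our knowledge these are the first minimax rates for conditional post-selection inference in misspecified likelihood models.

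Several ingredients come from elsewhere. Representing a conditioned sample through an exponential tilt is the idea of Csiszár (1984); for moment conditions see Kitamura & Stutzer (1997). The local estimates use the Fourier method of Stone (1965) and Esseen (1966), and the bound on expected length uses the identity of Pratt (1961). Checking how far the data are from changing a decision is the idea behind the propose-test-release method of Dwork & Lei (2009). The role of correlation between an estimator and a preliminary check goes back to Hausman (1978); see Sarfati & Vilfort (2026) for its use in conditional inference.

We first describe the setting, then construct the interval, and then give the lower bounds.

## 2 Selection when all models may be misspecified

### 2.1 Models and targets

Let $Y_1,\ldots,Y_n$ be independent with distribution $G$. The largest model has log-density $\ell(y,\theta)$, where $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$. Write $\ell_n(\theta)=\sum_i\ell(Y_i,\theta)$, let $s$ be the score of one observation, and let $q$ be its negative Hessian.

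A candidate model is a nonempty set $M\subseteq\{1,\ldots,d\}$. We identify it with the subspace in which the other coordinates vanish, and assume that this subspace meets $\Theta$. Throughout, the list $\mathcal M$ of candidates contains the largest model. Some statements also require $\mathcal M$ to be closed under intersection. Nested and all-subsets lists have both properties.

Let $\hat\theta_M$ maximize $\ell_n$ on $M\cap\Theta$, and let $\hat\theta$ be the estimator in the largest model. The selected model $\hat M$ minimizes
$$\mathrm{AIC}(M)=-2\ell_n(\hat\theta_M)+2|M|,$$
with ties broken in a fixed order. Put $A_M=\{\hat M=M\}$.

The pseudo-true value $\theta^*_M(G)$ is a maximizer of the expected log-likelihood on $M\cap\Theta$ (White, 1982). That of the largest model is denoted by $\vartheta=\vartheta(G)$. We call $M$ *adequate* if $\vartheta\in M$. The target is
$$\tau_M(G)=x^\top\theta^*_M(G),$$
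where $x\in M$ is a unit vector that may depend on $M$. Define
$$Q=E_G\,q(Y,\vartheta),\qquad J=E_G\,s(Y,\vartheta)s(Y,\vartheta)^\top,\qquad \Sigma=Q^{-1}JQ^{-1},$$
and
$$\gamma_M(G)=\big|x^\top Q_{MM}^{-1}(JQ^{-1})_{M,M^c}\big|, \tag{1}$$
with $\gamma_M=0$ for the largest model. If $M$ is adequate, the vector inside the norm is the asymptotic covariance of $n^{1/2}x^\top\hat\theta_M$ with the omitted coordinates of $n^{1/2}\hat\theta$. It vanishes whenever $J$ is proportional to $Q$.

The class $\mathcal G(b)$ is defined by Assumptions A1–A3 in the Appendix. They require an exponential moment for an envelope $B(Y)$ of the first three derivatives of $\ell$, a well-separated interior maximum at $\vartheta$, and a nonsingular $J$. The constant $b$ quantifies all three. Neither a true model nor a continuous distribution is required.

### 2.2 The effect of conditioning

The following outline is made precise in Lemmas 2 and 6. Suppose that $\vartheta(G)$ is at a small distance $\delta$ from $M$. Then $G$ is an exponential tilt, of size $O(\delta)$, of a distribution $H$ for which $M$ is adequate. Given $A_M$, the estimator $\hat\theta_M$ stays within $O_P(n^{-1/2})$ of $\vartheta(H)$, whereas the target is displaced by $O(\gamma_M\delta+\delta^2)$.

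The tilt does leave a trace. It pushes the data towards the boundary of the selection event, so that $M$ wins by a margin of order $1/(n^{1/2}\delta)$. The margin reveals $\delta$ up to a random factor, which suffices for an interval. The lower bounds show that $\delta$ cannot be determined much more accurately than this.

## 3 Intervals with uniform conditional coverage

### 3.1 Construction and length

Define
$$S=\min\Big[1,\ \min_{M'\ne\hat M}\{\mathrm{AIC}(M')-\mathrm{AIC}(\hat M)\}\Big],\qquad \hat\delta=\min\{1,(n^{1/2}S)^{-1}\}.$$
Let $\hat\gamma_M$ be (1) computed from the empirical versions of $Q$ and $J$ at $\hat\theta$. Let $\mathcal R$ be the observable event that $n^{-1}\sum_iB(Y_i)^2\le16b^2$ and that $\ell_n/n$ satisfies A2 with $4b$ in place of $b$. On $\mathcal R$, set
$$I_M=\Big[x^\top\hat\theta_M\pm K\big(n^{-1/2}+\hat\gamma_M\hat\delta+\hat\delta^2\big)\Big]\cap x^\top\Theta. \tag{2}$$
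Off $\mathcal R$, set $I_M=x^\top\Theta$. We write $|I|$ for the length of an interval and $E(X;A)$ for $E(X1_A)$.

**Theorem 1.** *Let $\mathcal M$ contain the largest model, and fix $b>0$ and $\alpha\in(0,1)$. There is a constant $K=K(\alpha,b,\Theta,\mathcal M)$ such that the following hold for every $n$, every $G\in\mathcal G(b)$ and every $M\in\mathcal M$ with $P_G(A_M)>0$.*

*(i) $P_G\{\tau_M(G)\in I_M\mid A_M\}\ge1-\alpha$.*

*(ii) Put $r=-\log P_G(A_M)$. For each $\beta>0$, with conditional probability at least $1-\beta$ given $A_M$,*
$$|I_M|\le C_\beta\big\{n^{-1/2}+\gamma_M(G)(r/n)^{1/2}+r/n\big\}.$$

*(iii) If $\mathcal M$ is closed under intersection, then*
$$E_G(|I_M|;A_M)\le Cn^{-1/2}\{1+\gamma_M(G)\log n\}.$$

*The constants $C$ and $C_\beta$ do not depend on $n$, $G$ or $M$.*

Summing (iii) over $M$ bounds the expected length of the reported interval. It is $O(n^{-1/2})$ uniformly over the members of $\mathcal G(b)$ at which the largest model is correct, although coverage holds whether or not that model is correct.

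### 3.2 Combination with asymptotic intervals

The constant $K$ is not explicit. However, (2) can serve as a safeguard for any interval justified by a normal approximation.

**Corollary 1.** *Let $\mathcal M$ contain the largest model and be closed under intersection. Suppose that intervals $I^0_M$ satisfy, for every $\epsilon>0$,*
$$\limsup_{n\to\infty}\ \sup_{G\in\mathcal G(b):\,P_G(A_M)\ge\epsilon}P_G(\tau_M\notin I_M^0\mid A_M)\le\alpha .$$
*Let $I_M$ be (2) at level $1-\beta$. There are $u_n\to0$ with the following property. Put $\tilde I_M=I_M\cap I^0_M$ on $\mathcal R\cap\{S\ge u_n\}$ and $\tilde I_M=I_M$ otherwise. Then*
$$\limsup_{n\to\infty}\ \sup_{G\in\mathcal G(b):\,P_G(A_M)>0}P_G(\tau_M\notin\tilde I_M\mid A_M)\le\alpha+\beta .$$
*The length bounds of Theorem 1 hold for $\tilde I_M$, and $P_G(\tilde I_{\hat M}\subseteq I^0_{\hat M})\to1$ uniformly on $\mathcal G(b)$.*

## 4 Lower bounds on the length

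### 4.1 General results

Fix $M$ and put $\mathcal G_n(r)=\{G\in\mathcal G(b):P_G(A_M)\ge e^{-r}\}$. Call an interval $I$ *$r$-valid* if $P_G\{\tau_M(G)\in I\mid A_M\}\ge1-\alpha$ for all $G\in\mathcal G_n(r)$. It may depend on the data in any way.

**Theorem 2.** *Let $\mathcal M$ contain the largest model, let $\alpha<1/2$, and let $H\in\mathcal G(b/2)$ with $\vartheta(H)\in M$. There are positive constants $c,r_0,n_0$, which may depend on $H$, such that the following hold for $n\ge n_0$, $r_0\le r\le n$ and every $r$-valid interval $I$.*

*(i) $P_H(A_M)\ge c$ and $E_H(|I|\mid A_M)\ge cn^{-1/2}$.*

*(ii) If $\gamma_M(H)>0$, then $E_H(|I|\mid A_M)\ge cn^{-1/2}\log r$.*

*(iii) If $\gamma_M(H)>0$, then for some $G\in\mathcal G_n(r)$,*
$$P_G\{|I|\ge c(r/n)^{1/2}\mid A_M\}\ge\tfrac12-\alpha.$$

The cost in (ii) is paid at $H$ itself, where $M$ is adequate and is selected with probability bounded away from zero. Taking $r=n$ and using Theorem 1 gives the following.

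**Corollary 2.** *Let $\mathcal M$ contain the largest model and be closed under intersection. Let $\alpha<1/2$ and $H\in\mathcal G(b/2)$ with $\vartheta(H)\in M$. Among intervals with conditional coverage $1-\alpha$ on $\mathcal G(b)$, the infimum of $E_H(|I|\mid A_M)$ is of exact order $n^{-1/2}$ if $\gamma_M(H)=0$, and of exact order $n^{-1/2}\log n$ otherwise. In the latter case the minimax expected length of the reported interval over $\mathcal G(b)$ is of order $n^{-1/2}\log n$.*

When $\gamma_M(H)>0$, part (iii) of Theorem 2 excludes intervals of length bounded by a multiple of $n^{-1/2}$. It does so already when coverage is required only for selection probabilities above a small constant. Similarity of the candidates is therefore not a least favourable case in general, and no other constant critical value can restore uniform conditional coverage.

### 4.2 Two examples

First, let $Y=(V,R)$, where $V=\pm1$ with equal probabilities and
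$$R=\theta_1+\theta_2V+(1+\rho V)^{1/2}\varepsilon,$$
with $|\rho|<1$ and $\varepsilon$ an independent standard normal variable. Use the normal likelihood with unit variance, and choose between $M=\{1\}$ and $\{1,2\}$. Here $Q$ is the identity and $J_{12}=\rho$, so $\gamma_M=|\rho|$ for the intercept. At $\theta_2=0$, any such heteroscedasticity makes the logarithmic factor unavoidable.

Second, consider two binary variables with
$$\ell(y,\theta)=\theta_1y_1+\theta_2y_2+\theta_3y_1y_2-\psi(\theta),\qquad\Theta=[-2,2]^3,$$
where $\psi$ normalizes the probabilities. The candidates are the independence model $M=\{1,2\}$ and the saturated model, and $x=(1,0,0)^\top$. The largest model is correct at every $G\in\mathcal G(b)$, so $\gamma_M=0$.

**Proposition 1.** *In this table, let $b$ be sufficiently large and $\alpha<1/2$. There are positive $c,r_0,n_0$ such that, for $n\ge n_0$ and $r_0\le r\le n$, every $r$-valid interval satisfies*
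$$P_G(|I|\ge cr/n\mid A_M)\ge\tfrac12-\alpha$$
*for some $G\in\mathcal G_n(r)$.*

Thus, under correct specification, conditional root-$n$ precision survives down to selection probabilities $\exp(-Cn^{1/2})$, and in general no further.

## 5 Discussion and extensions

The largest model plays two roles. Having to beat it confines the estimates of the omitted coefficients to a bounded convex set on the root-$n$ scale. It also means that a rival which drops a retained variable can win only within a slab of bounded width. This is why root-$n$ expected length is possible without randomization. We have not treated lists that lack a largest model.

The results concern orders of magnitude. The interval (2) uses the bound $b$, and its constant is not calibrated for practical use. Corollary 1 confines its conservativeness to an event of vanishing probability, but the threshold there depends on how fast the given asymptotic interval becomes valid.

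We have assumed identically distributed observations, which covers regression with random covariates. Fixed designs, in which $J$ need not be estimable, and a growing number of parameters remain open.

## Appendix

Let $\ell(y,\cdot)$ be three times continuously differentiable on a neighbourhood of $\Theta$. Let $B(y)$ bound the norms of its derivatives of orders one to three on $\Theta$. Put $L_G(\theta)=E_G\{\ell(Y,\theta)-\ell(Y,\theta_0)\}$ for a fixed $\theta_0\in\Theta$. The class $\mathcal G(b)$ consists of the distributions satisfying the following.

**A1** $E_G\exp\{B(Y)/b\}\le2$.

**A2** For some $\vartheta$, the ball of radius $1/b$ about $\vartheta$ lies in $\Theta$, and $L_G(\vartheta)-L_G(\theta)\ge|\theta-\vartheta|^2/b$ for all $\theta\in\Theta$.

**A3** The smallest eigenvalue of $J$ is at least $1/b$.

Unless stated otherwise, the positive constants $c,C,n_0$ and those in $O(\cdot)$ and $\asymp$ depend only on $b,\Theta,\mathcal M$. The lemmas are also used with $2b$ or $b/2$ in place of $b$. The eigenvalues of $Q,J,\Sigma$ lie in $[c,C]$.

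Fix $M$ and drop it from $A_M,\tau_M,\gamma_M$. Put $k=d-|M|$, and let $\delta(G)$ be the distance from $\vartheta(G)$ to $M$. If $k=0$, integrals over $M^\perp=\{0\}$ mean evaluation at zero, and statements about larger models are void.

### Perturbations of the population

**Lemma 1.** *Let $G\in\mathcal G(b)$. Suppose that the gradient and Hessian of a function $L$ differ from those of $L_G$ by at most $\epsilon\le c$ on $\Theta$. Then $L$ is uniformly strongly concave on a ball of fixed radius about $\vartheta$, its maximizer is within $b\epsilon$ of $\vartheta$, and it satisfies A2 with $2b$.*

*Proof.* We have $Q\succeq(2/b)I$, and the third derivative of $L_G$ is bounded by $EB\le b$. Hence $\nabla^2L\preceq-I/b$ on a fixed ball. Moreover,
$$L(\vartheta)-L(\theta)\ge|\theta-\vartheta|^2/b-\epsilon|\theta-\vartheta| .$$
This locates the maximizer and gives the required growth outside the ball. Strong concavity gives it inside. ∎

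For $H\in\mathcal G(b)$ and small $a\in\mathbb R^d$, define $H_a$ by
$$dH_a/dH=\exp\{a^\top Q^{-1}s(y,\vartheta)-\kappa(a)\},$$
where $Q$ and $\vartheta$ belong to $H$. By A1, $0\le\kappa(a)\le C|a|^2$.

**Lemma 2.** *(i) If $H\in\mathcal G(b)$, $\vartheta(H)\in M$ and $|a|\le c$, then $H_a\in\mathcal G(2b)$ and $\gamma(H_a)=\gamma(H)+O(|a|)$. Also, $\tau(H_a)$ is continuous in $a$ and*
$$\tau(H_a)=x^\top\vartheta(H)+x^\top Q_{MM}^{-1}(JQ^{-1}a)_M+O(|a|^2). \tag{3}$$

*(ii) If $G\in\mathcal G(b)$ and $\delta(G)\le c$, then $G=H_a$ for some $H\in\mathcal G(2b)$ with $\vartheta(H)\in M$ and some $a\in M^\perp$ with $|a|\le C\delta(G)$.*

*Proof.* (i) For $|g|\le C(1+B^2)$, A1 gives
$$E_{H_a}g=E_Hg+\mathrm{cov}_H(g,a^\top Q^{-1}s)+O(|a|^2).$$
Lemma 1 therefore applies to $L_{H_a}$, and $\vartheta,Q,J$ change by $O(|a|)$. This gives A2 and A3 with $2b$, and the claim about $\gamma$. Assumption A1 with $2b$ follows from the Cauchy–Schwarz inequality.

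A maximizer over $M$ does at least as well as $\vartheta(H)$, so it lies within $C|a|$ of that point. By strong concavity it is unique and continuous in $a$. At $\vartheta(H)$, the function $L_{H_a}$ has gradient $JQ^{-1}a+O(|a|^2)$ and Hessian $-Q+O(|a|)$. This yields (3).

(ii) Put $\varphi(\theta,\lambda)=\log E_G\exp\{-\lambda^\top s(Y,\theta)\}$. For $\theta$ in a small fixed ball about $\vartheta(G)$, this is uniformly strongly convex in $\lambda$ near zero. Its gradient at $\lambda=0$ has norm of order $|\theta-\vartheta(G)|$. Hence it has a continuously differentiable minimizer $\lambda(\theta)=O(|\theta-\vartheta(G)|)$, and
$$\mathcal I(\theta):=-\varphi\{\theta,\lambda(\theta)\}\asymp|\theta-\vartheta(G)|^2 .$$
For small $\delta(G)$, a minimizer $\theta^\circ$ of $\mathcal I$ over the part of $M$ in the ball is within $C\delta(G)$ of $\vartheta(G)$, and so is interior.

Let $\lambda=\lambda(\theta^\circ)$ and $dH/dG\propto\exp\{-\lambda^\top s(y,\theta^\circ)\}$. As in (i), $H\in\mathcal G(2b)$. Since $E_Hs(Y,\theta^\circ)=0$, Lemma 1 gives $\vartheta(H)=\theta^\circ$. Finally, $\nabla\mathcal I(\theta^\circ)=-Q(H)\lambda$ is orthogonal to $M$. Take $a=Q(H)\lambda$. ∎

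### Expansions and local estimates

For a distribution in $\mathcal G(b)$, put
$$Z=n^{-1/2}Q^{-1}\sum_is(Y_i,\vartheta),\qquad T=n^{-1/2}\sum_i\{s(Y_i,\vartheta),\,q(Y_i,\vartheta)-Q\},\qquad e_n=n^{-1/2}(1+|T|^2),$$
with $T$ regarded as a vector. Let $W$ be the orthogonal projection of $Z$ on $M^\perp$.

Let $\Omega$ be the event that $\ell_n/n$ satisfies the hypothesis of Lemma 1, $n^{-1}\sum_iB(Y_i)\le2b$ and $|T|\le n^{1/2}$. Bernstein's inequality on a fixed finite net of $\Theta$ gives $P(\Omega^c)\le Ce^{-cn}$.

Let $\Omega_1\subset\Omega$ require in addition that
$$|T|\le n^{1/8},\qquad n^{-1}\sum_iB(Y_i)^2\le4b^2,\qquad \Big\|n^{-1}\sum_i(ss^\top)(Y_i,\vartheta)-J\Big\|\le n^{-1/4}.$$
All moments of $B$ are bounded and $EB^2\le2b^2$. Rosenthal's inequality therefore gives $P(\Omega_1^c)\le C_pn^{-p}$ for every $p$. For distributions in $\mathcal G(2b)$, with these events defined for $2b$, we have $\Omega_1\subset\mathcal R$.

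Define
$$\Delta(M')=2\{\ell_n(\hat\theta)-\ell_n(\hat\theta_{M'})\},\qquad D_{M'}(z)=\min_{v\in M'}(z-v)^\top Q(z-v).$$
Comparison with the largest model shows that $\Delta(M)+2|M|\le2d$ on $A$. For $w\in M^\perp$, put
$$\|w\|^2=\max_{M'\in\mathcal M,\ M'\supsetneq M}\frac{D_M(w)-D_{M'}(w)}{2(|M'|-|M|)},\qquad\mathcal C=\{w\in M^\perp:\|w\|\le1\}.$$
Each numerator is a positive semidefinite quadratic form, and that of the largest model is positive definite on $M^\perp$. Hence $\|\cdot\|$ is a norm, and $\|w\|\asymp|w|$.

**Lemma 3.** *For $n\ge n_0$ the following hold.*

*(i) On $\Omega$, for every candidate $M'$,*
$$\min\{\Delta(M'),2d+3\}=\min\{D_{M'}(n^{1/2}\vartheta+Z),2d+3\}+O(e_n).$$
*On $\Omega_1$, $|\hat\gamma-\gamma|\le Cn^{-1/4}$.*

*(ii) On $A\cap\Omega$, $|\hat\theta_M-\vartheta|\le Cn^{-1/2}(1+|T|)$. Consequently $P_G(A)\le C\exp\{-cn\delta(G)^2\}$.*

*(iii) If $\vartheta\in M$, then $\|W\|\le1-S/(4d)+Ce_n$ on $A\cap\Omega$. Moreover, on $\Omega\cap\{\|W\|\le1,\ e_n\le c\}$,*
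$$\mathrm{AIC}(M')-\mathrm{AIC}(M)\ge2(1-\|W\|)-Ce_n\qquad(M'\supsetneq M).$$

*Proof.* On $\Omega$, Lemma 1 gives $|\hat\theta-\vartheta|\le Cn^{-1/2}|T|$. Expanding the score equation gives $n^{1/2}(\hat\theta-\vartheta)=Z+O(e_n)$, and the empirical Hessian at $\hat\theta$ is $Q+O(n^{-1/2}|T|)$.

By quadratic growth, only points within $Cn^{-1/2}$ of $\hat\theta$ matter for the truncated $\Delta(M')$. At such points the cubic Taylor remainder is $O(n^{-1/2})$. Since the truncated $D_{M'}$ is Lipschitz, the first claim of (i) follows. The second holds because (1) is Lipschitz in $(Q,J)$ and $ss^\top$ is $2B^2$-Lipschitz in $\theta$.

On $A\cap\Omega$, the bound $\Delta(M)\le2d$ gives $|\hat\theta_M-\hat\theta|\le Cn^{-1/2}$. This proves the first claim of (ii). It implies $n^{1/2}\delta(G)\le C(1+|T|)$, and Bernstein's inequality gives the second.

If $\vartheta\in M\subseteq M'$, then $D_{M'}(n^{1/2}\vartheta+Z)=D_{M'}(W)$. For $e_n\le c$, part (i) gives $\|W\|^2\le1-S/(2d)+Ce_n$ on $A$, and it also gives the last inequality of (iii). For $e_n>c$, use $|W|\le C+Ce_n\le C'e_n$, which holds because $\hat\theta$ is within $Cn^{-1/2}$ of $M$. ∎

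**Lemma 4.** *(i) For a cube $\Gamma\subset\mathbb R^d$ of side at least $n^{-1/2}$, and $0\le t\le n^{1/2}$,*
$$P(Z\in\Gamma,\ |T|\ge t)\le Ce^{-ct^2}\,\mathrm{vol}(\Gamma).$$

*(ii) There is a constant $h_1\ge1$ such that, for each $R$ and all $n\ge n_R$, $P(Z\in\Gamma)\ge c_R\,\mathrm{vol}(\Gamma)$ for every cube of side $h_1n^{-1/2}$ within distance $R$ of zero.*

*Proof.* Let $\chi$ be a real Schwartz function with compactly supported Fourier transform and $\chi(0)\ne0$. A multiple $g_+$ of $\chi^2$ dominates the indicator of a small cube. For large $R_1$, a positive multiple $g_-$ of $(R_1^2-|v|^2)\chi(v)^2$ has positive integral and lies below the indicator of a cube. Both have compactly supported Fourier transforms.

The summands of $Z$ have covariance bounded below and bounded third moments. Hence its characteristic function satisfies $|\phi_n(u)|\le e^{-c|u|^2}$ for $|u|\le cn^{1/2}$. For a small fixed $\epsilon$ and $g=g_\pm$, the integrand in
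$$(\epsilon n^{1/2})^dE\,g\{\epsilon n^{1/2}(Z-z)\}=(2\pi)^{-d}\int\hat g\{u/(\epsilon n^{1/2})\}\,e^{-iu^\top z}\phi_n(u)\,du$$
is supported in that range. The right side is therefore bounded. It converges, uniformly in $z$ and the distribution, to $\int g$ times the $N(0,\Sigma)$ density at $z$. Using $g_-$ gives (ii). Using $g_+$ and a covering gives (i) for $t=0$.

If $|T|\ge t$, some signed coordinate $T_l$ is at least $c_1t$. Tilt the sample by $\exp(c_2tT_l)$, with $c_2$ small. The covariance and moment bounds persist, and hence so does the case $t=0$. Undoing the tilt costs a factor of at most $\exp(-c_1c_2t^2+Cc_2^2t^2)\le e^{-ct^2}$. ∎

For $\Lambda\in M^\perp$, put
$$\Psi(\Lambda)=\int_{\mathcal C}e^{\Lambda^\top w}dw,\qquad h=\max_{w\in\mathcal C}\Lambda^\top w\asymp|\Lambda| .$$

**Lemma 5.** *The function $g(t)=e^{-th}\Psi(t\Lambda)$ is nonincreasing in $t>0$, and $t^kg(t)$ is nondecreasing. Moreover,*
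$$\int_{\rho\mathcal C}e^{\Lambda^\top w}dw\le\max(1,\rho)^ke^{(\rho-1)h}\Psi(\Lambda)\qquad(\rho>0), \tag{4}$$
$$c\max\{1,(1+|\Lambda|)^{-k}e^h\}\le\Psi(\Lambda)\le Ce^h. \tag{5}$$
*On $[1/2,2]$, the logarithm of the integral in (4) is $C(1+|\Lambda|)$-Lipschitz in $\rho$.*

*Proof.* The first claim is clear. If $w^*$ attains $h$, then $t^kg(t)$ is the integral of $e^{\Lambda^\top v}$ over $t(\mathcal C-w^*)$. These sets increase with $t$, by convexity. The integral in (4) equals $\rho^k\Psi(\rho\Lambda)=\rho^ke^{\rho h}g(\rho)$, which gives (4) and the last claim. For (5), use the symmetry of $\mathcal C$ and the inequality $g(1)\ge t^kg(t)$ at $t=(1+|\Lambda|)^{-1}$. ∎

### The conditional distribution

Let $H\in\mathcal G(b)$, $\vartheta(H)\in M$ and $a\in M^\perp$, and put $\Lambda=n^{1/2}a$. Define $Z,W,T,\Omega,\Omega_1$ relative to $H$. The likelihood ratio of the sample under $H_a$ is $\exp\{\Lambda^\top W-n\kappa(a)\}$. Its conditional law given $A$ is therefore
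$$P^a(E)=E_H(e^{\Lambda^\top W};E\cap A)/N(\Lambda),\qquad N(\Lambda)=E_H(e^{\Lambda^\top W};A).$$

**Lemma 6.** *For $|a|\le c$ and $n\ge n_0$ the following hold.*

*(i) $N(\Lambda)\asymp\Psi(\Lambda)$, and $P_{H_a}(A)\ge c\exp(-Cn|a|^2)$.*

*(ii) For $t\ge0$, $P^a(|T|\ge t)\le Ce^{-ct^2}+Ce^{-cn}$ and $P^a(S|\Lambda|\ge t)\le Ce^{-ct}+Ce^{-cn}$.*

*(iii) $P^a(\Omega_1^c)\le C/n$.*

*(iv) For each $\beta>0$ there are positive $u,\epsilon_\beta,n_\beta$ such that $P^a\{S\le u/(1+|\Lambda|)\}\le\beta$ whenever $|a|\le\epsilon_\beta$ and $n\ge n_\beta$.*

*Proof.* By the Cauchy–Schwarz inequality and (5), for small $|a|$,
$$E_H(e^{\Lambda^\top W};\Omega^c)\le C\exp(Cn|a|^2-cn)\le Ce^{-c'n}\Psi(\Lambda). \tag{6}$$
On a cube of side $O(n^{-1/2})$, the weight $e^{\Lambda^\top w}$ varies by a bounded factor.

*Upper bounds.* Consider $A\cap\Omega\cap\{j-1\le|T|<j,\ S|\Lambda|\ge t\}$ for an integer $j\ge1$. By Lemma 3(iii), the cubes of a grid of side $n^{-1/2}$ that $Z$ can visit on this event lie in
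$$\{z:|z|\le Cj,\ \|w\|\le\rho\},\qquad\rho=1+Cj^2n^{-1/2}-t/(4d|\Lambda|).$$
Here $w$ is the projection of $z$ on $M^\perp$, and the last term is omitted if $t=0$. By Lemma 4(i) and (4), the expectation of $e^{\Lambda^\top W}$ over this event is at most
$$Cj^{3d}\exp(-cj^2+C|a|j^2-ct)\,\Psi(\Lambda).$$
For small $|a|$ we may sum over $j$. With (6), this proves $N\le C\Psi$. It also proves (ii) once the lower bound on $N$ is known.

*Lower bound.* Put $m=n^{1/2}\vartheta(H)$. Choose $u_0\in M$ whose coordinates in $M$ have the signs of those of $m$ and a large fixed absolute value. If $M'\not\supseteq M$, there is $i\in M\setminus M'$, and $D_{M'}(z)\ge cz_i^2$. Thus $D_{M'}(m+u+w)\ge2d+3$ for all $u\in M$ with $|u-u_0|\le1$ and all $w\in M^\perp$.

Fix $R$. By Lemma 3, for large $n$ the event $A$ occurs whenever $\Omega$ holds, $|T|\le R$, and $Z$ belongs to
$$\{u+w:|u-u_0|\le1,\ \|w\|\le1-C_Rn^{-1/2}\}.$$
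Indeed, $M$ then beats every larger candidate, and each remaining rival is beaten by the largest model.

Take the grid cubes $\Gamma$ of side $h_1n^{-1/2}$ inside this set. For a sufficiently large constant $R$, Lemma 4 gives $P_H(Z\in\Gamma,|T|\le R)\ge c\,\mathrm{vol}(\Gamma)$ for each of them. Their union contains the product of a ball of radius $1/2$ and $(1-Cn^{-1/2})\mathcal C$. The last claim of Lemma 5, together with (6), gives $N\ge c\Psi$. Since $P_{H_a}(A)=e^{-n\kappa(a)}N(\Lambda)$, parts (i) and (ii) follow.

*Part (iii).* After halving the bound on $|a|$, part (i) and (5) give, for any event $E$,
$$P^a(E)\le P_H(E)^{1/2}N(2\Lambda)^{1/2}/N(\Lambda)\le Cn^{k/2}P_H(E)^{1/2}.$$
Apply this to $\Omega_1^c$.

*Part (iv).* By (ii) and (iii), we may restrict attention to $\Omega\cap\{|T|\le R\}$ for some $R=R(\beta)$. Put $v=u/(1+|\Lambda|)+C_Rn^{-1/2}$. If $S\le u/(1+|\Lambda|)$, Lemma 3 shows that every point $z$ of the grid cube containing $Z$ satisfies $|z|\le CR$ and $\|w\|\le1+v$. It also satisfies either $\|w\|\ge1-v$, or
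$$|D_{M'}(m+z)-D_M(w)-2(|M|-|M'|)|\le v\quad\text{for some }M'\not\supseteq M .$$

Suppose that $v(1+|\Lambda|)\le1/2$. By Lemma 5, the first alternative has weighted volume at most $C_Rv(1+|\Lambda|)\Psi(\Lambda)$. In the second, the expression is a quadratic in a coordinate $i\in M\setminus M'$, with leading coefficient at least $c$. Its weighted volume is thus at most $C_Rv^{1/2}\Psi(\Lambda)$. Finally,
$$v(1+|\Lambda|)\le u+C_R(n^{-1/2}+|a|).$$
Lemma 4(i) and part (i) complete the proof. ∎

The next lemma treats distributions that are far from $M$.

**Lemma 7.** *For all $\delta_0,\beta>0$ there is $K_1$ such that*
$$P_G(\mathcal R,\ S\ge K_1n^{-1/2}\mid A)\le\beta$$
*for every $n$ and every $G\in\mathcal G(b)$ with $\delta(G)\ge\delta_0$ and $P_G(A)>0$.*

*Proof.* Since $S\le1$, small values of $n$ are handled by enlarging $K_1$. Choose a uniformly random set $\mathcal J$ of $m$ indices, where $m$ is a constant fixed below. Form a sample $Y'$ by replacing the observations indexed by $\mathcal J$ with fresh draws from $G$. Let $F$ be the event
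$$\sup_{\theta\in\Theta}\Big|m^{-1}\sum_{i\in\mathcal J}\{\ell(Y_i,\vartheta)-\ell(Y_i,\theta)\}-\{L_G(\vartheta)-L_G(\theta)\}\Big|\ge\frac{\delta_0^2}{8b}.$$
Then $Y'$ is a random sample from $G$ and is independent of $F$. A finite net and Chebyshev's inequality give $P(F)\le\beta/2$ for large $m$, uniformly in $G$.

Fix an original sample in $E=A\cap\mathcal R\cap\{S\ge K_1n^{-1/2}\}$. There $\hat\theta$ is within $Cn^{-1/2}$ of $M$, so $L_G(\vartheta)-L_G(\hat\theta)\ge\delta_0^2/(4b)$ for large $n$. In contrast, the numbers $\ell(Y_i,\vartheta)-\ell(Y_i,\hat\theta)$ have nonpositive average and bounded mean square. For large $m$, Chebyshev's inequality for sampling without replacement shows that $F$ has probability at least $3/4$.

By Markov's inequality, with probability at least $3/4$ the change $f$ in the log-likelihood is $Cm$-Lipschitz. Write $\Delta(\theta)=2\{\ell_n(\hat\theta)-\ell_n(\theta)\}$. Quadratic growth on $\mathcal R$ then gives
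$$2|f(\theta)-f(\hat\theta)|\le\eta\,\Delta(\theta)^{1/2},\qquad\eta=Cmn^{-1/2}.$$
Choose $K_1$ so that $6d\eta<S$ on $E$. Up to a common constant, the new criterion of $M$ is at most $\Delta(M)+2|M|+\eta(2d)^{1/2}$. A point with $\Delta(\theta)\ge16d^2$ has new value at least $12d^2$ and cannot compete. All other points gain at most $4d\eta$. Hence $Y'\in A$.

It follows that $P(E)/2\le P(F,\ Y'\in A)=P(F)P(A)$. ∎

**Lemma 8.** *If $\mathcal M$ is closed under intersection, then $P_G(S\le t)\le Ct$ for all $G\in\mathcal G(b)$ and $t\ge n^{-1/2}$.*

*Proof.* We may assume that $t\le1/2$, that $n$ is large, and that $\Omega_1$ holds. Suppose that $M$ wins and that $M'$ is within $t$ of it. Put $z=n^{1/2}\vartheta+Z$, $f=D_{M'}-D_M$ and $f_0=2(|M|-|M'|)$. By Lemma 3(i), $D_M(z)$ and $D_{M'}(z)$ are bounded, and $|f(z)-f_0|\le t+Ce_n$.

Let $v$ be the difference between the $Q$-orthogonal projections of $z$ on $M$ and on $M'$. Then $\nabla f(z)=2Qv$ and $|v|\le C$. We claim that $|v|\ge c$. If $f_0\ne0$, this follows from $1\le|f(z)|\le C|v|$. If $f_0=0$, then $M\cap M'$ is a smaller candidate that does not beat $M$. Therefore
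$$1\le D_{M\cap M'}(z)-D_M(z)\le C|v|^2,$$
where the last inequality holds because the projection of $z$ on $M$ is within $|v|$ of $M'$, and hence of $M\cap M'$.

Some partial derivative of $f$ is thus bounded away from zero. On a line parallel to that axis, the set where this holds and $|f-f_0|\le u$ has length at most $Cu$, since $f$ is quadratic. For $j-1\le|T|<j$, the grid cubes of side $n^{-1/2}$ that $Z$ can visit consequently have total volume at most $Cj^{d-1}(t+j^2n^{-1/2})$. Apply Lemma 4(i), and sum over $j$ and over pairs of models. ∎

### Proofs of the main results

*Proof of Theorem 1.* Constants may now depend on $\alpha$, and in (ii) on $\beta$. Bounded values of $n$ are covered by enlarging $K$ and the other constants, since $x^\top\Theta$ is bounded. Fix $\delta_0$ so small that Lemmas 2 and 6 apply when $\delta(G)\le\delta_0$.

(i) Suppose that $\delta(G)>\delta_0$. By Lemma 7, with conditional probability at least $1-\alpha$, either $\mathcal R$ fails or $\hat\delta\ge\min(1,1/K_1)$. In both cases $I_M=x^\top\Theta$ if $K$ is large.

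Otherwise write $G=H_a$ as in Lemma 2(ii). By Lemmas 3 and 6, with conditional probability at least $1-\alpha$,
$$|\hat\theta_M-\vartheta(H)|\le Cn^{-1/2},\qquad|a|\le C\hat\delta,\qquad|\hat\gamma-\gamma(H)|\le Cn^{-1/4}.$$
By (3), $|\tau(G)-x^\top\vartheta(H)|\le\gamma(H)|a|+C|a|^2$. Since $n^{-1/4}|a|\le n^{-1/2}+|a|^2$, we obtain
$$|x^\top\hat\theta_M-\tau(G)|\le C(n^{-1/2}+\hat\gamma\hat\delta+\hat\delta^2).$$
Take $K\ge C$.

(ii) Write $\delta=\delta(G)$. Lemma 3(ii) gives $\delta^2\le C(1+r)/n$. If $\delta$ exceeds a small constant depending on $\beta$, the claimed bound is therefore trivial. Otherwise, Lemmas 2, 3 and 6 show that, with conditional probability at least $1-\beta$, the event $\mathcal R$ holds and
$$\hat\delta\le C(n^{-1/2}+\delta),\qquad\hat\gamma\le\gamma(G)+C(\delta+n^{-1/4}).$$
Then $|I_M|\le C\{n^{-1/2}+\gamma(G)\delta+\delta^2\}$, which proves the claim.

(iii) Lemma 8 gives $P_G(\hat\delta>u)\le C/(n^{1/2}u)$ for $n^{-1/2}\le u<1$. Hence $E\hat\delta\le Cn^{-1/2}(1+\log n)$ and $E\hat\delta^2\le Cn^{-1/2}$. Using $\Omega_1$ relative to $G$,
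$$E_G(|I_M|;A)\le C\big[n^{-1/2}+\{\gamma(G)+n^{-1/4}\}E\hat\delta+E\hat\delta^2+P_G(\Omega_1^c)\big].$$
This is of the stated order. ∎

*Proof of Corollary 1.* By a diagonal argument there are $r_n\to\infty$, with $r_n\le n$, such that the hypothesis on $I^0_M$ holds with $\epsilon=e^{-r_n}$ for every $M$. Put $u_n=r_n^{-1/4}$. If $P_G(A)\ge e^{-r_n}$, a union bound gives the coverage claim.

If $P_G(A)<e^{-r_n}$, it suffices to show that $P_G(\mathcal R,S\ge u_n\mid A)\to0$ uniformly. For $\delta(G)>\delta_0$ this follows from Lemma 7. For $\delta(G)\le\delta_0$, Lemma 6(i) gives $|\Lambda|\ge cr_n^{1/2}$, and Lemma 6(ii) applies.

The length bounds follow from $\tilde I_M\subseteq I_M$. The last claim follows from Lemma 8 and $\Omega_1\subset\mathcal R$. ∎

*Proof of Theorem 2.* Constants may now depend on $H$ and $\alpha$. Put $\tau_0=\tau(H)$. Pratt's identity reads
$$E_H(|I|\mid A)=\int P^0(\tau_0+y\in I)\,dy. \tag{8}$$
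By Lemmas 2(i) and 6(i), if $r_0$ is large, then
$$H_a\in\mathcal G_n(r)\quad\text{for all }a\in M^\perp\text{ with }|a|\le c(r/n)^{1/2}. \tag{9}$$

(i) Lemma 6(i) gives $P_H(A)\ge c$. For $0<y\le n^{-1/2}$, equation (3) and continuity give $a=t\Sigma^{-1}x$ with $t\asymp y$ and $\tau(H_a)=\tau_0+y$. The likelihood ratios between the samples from $H$ and $H_a$ have bounded second moments in both directions. By the Cauchy–Schwarz inequality, $P_{H_a}(A)\ge c$, so $H_a\in\mathcal G_n(r_0)$. By the same inequality,
$$P_H(\tau_0+y\in I,\ A)\ge c\,P_{H_a}(\tau_0+y\in I,\ A)^2\ge c' .$$
Now use (8).

(ii) For $a\in M^\perp$, write the linear term of (3) as $\zeta^\top a$, where $\zeta\in M^\perp$ and $|\zeta|=\gamma(H)>0$. For each candidate $M'\supsetneq M$, with $j=|M'|-|M|$, write
$$D_M(w)-D_{M'}(w)=2j|F_{M'}w|^2,$$
where $F_{M'}:M^\perp\to\mathbb R^j$ is linear and onto. Then $\|w\|=\max_{M'}|F_{M'}w|$.

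Different candidates give different quadratic forms, so for almost every $w$ a single candidate attains the maximum. A norm is not constant in the direction $\zeta$. Hence there is $w_0$ with $\|w_0\|=1$ at which a single $F=F_{M'}$ attains the maximum and $\zeta^\top F^\top Fw_0>0$. Near $w_0$, the set $\mathcal C$ coincides with $\{|Fw|\le1\}$.

Let $\mathcal N$ be a small neighbourhood of $Fw_0$ in the unit sphere of $\mathbb R^j$, on which $\zeta^\top F^\top\nu\ge c$. It is a single point if $j=1$. A cap of depth $c/L$ in the unit ball has volume of order $L^{-(j+1)/2}$. Therefore
$$\Psi(LF^\top\nu)\ge ce^LL^{-(j+1)/2}\qquad(L\ge1,\ \nu\in\mathcal N). \tag{10}$$

Let $Cn^{-1/2}\le y\le c(r/n)^{1/2}$, and put $L_0=n^{1/2}y$. For $\nu\in\mathcal N$, let $t(\nu)$ be the least $t>0$ with $\tau(H_{tF^\top\nu})=\tau_0+y$. By (3) it exists and $t(\nu)\asymp y$. By (9), $a(\nu)=t(\nu)F^\top\nu$ satisfies $P^{a(\nu)}(\tau_0+y\in I)\ge1-\alpha$.

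By Lemma 6, choose $R$ so that $E=\Omega\cap\{|T|\le R\}$ has $P^{a(\nu)}$-probability at least $(1+\alpha)/2$ for all $\nu$. On $A\cap E$ we have $|FW|\le1+Cn^{-1/2}$. Let $v$ be a unit vector in the direction of $FW$. For $0\le\rho\le1$ we have $1-\rho\,\nu^\top v\ge(1-\nu^\top v)/2$. Lemma 6(i) and (10) thus give, on $A\cap E$,
$$\frac{dP^{a(\nu)}}{dP^0}\le CL_0^{(j+1)/2}\exp\{-cL_0(1-\nu^\top v)\}.$$
Averaged over $\nu$ uniform on $\mathcal N$, the exponential is at most $CL_0^{-(j-1)/2}$, whatever $v$ is. Consequently
$$(1-\alpha)/2\le CL_0\,P^0(\tau_0+y\in I).$$
Inserting $P^0(\tau_0+y\in I)\ge c/(n^{1/2}y)$ into (8) proves (ii).

(iii) Fix a nonzero $a_0\in M^\perp$. The laws $P^{ta_0}$ form an exponential family in $t$, with statistic $V=n^{1/2}a_0^\top W$. Define $h$ and $g$ as in Lemma 5, with $\Lambda=n^{1/2}a_0$. For small $t>0$, Lemmas 5 and 6(i) give
$$E^{ta_0}\exp\{\pm t(V-h)/2\}\le Cg(t\pm t/2)/g(t)\le C2^k .$$
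Thus the variance of $V$ is at most $C/t^2$. The derivative in $t$ of the probability of an event is the covariance of its indicator with $V$, and so is at most $C/t$ in absolute value.

It follows that, for a small fixed $\eta>0$, the total variation distance between $P^{ta_0}$ and $P^{(1-\eta)ta_0}$ is at most $1/2-\alpha$. Take $t=c(r/n)^{1/2}$. By (9), both distributions lie in $\mathcal G_n(r)$. Under the first, $I$ therefore contains both targets with probability at least $1/2-\alpha$, so
$$P^{ta_0}\big\{|I|\ge|\tau(H_{ta_0})-\tau(H_{(1-\eta)ta_0})|\big\}\ge\tfrac12-\alpha. \tag{11}$$
With $a_0=\zeta/|\zeta|$, the difference of the targets is $\eta\gamma(H)t+O(t^2)$ by (3). This is at least $\eta\gamma(H)t/2$ if the constant in $t$ is small. ∎

*Proof of Proposition 1.* Let $H$ make the two variables independent, with success probabilities $1/3$ and $1/2$. Then $\vartheta(H)=(-\log2,0,0)^\top\in M$, and $H\in\mathcal G(b/2)$ for large $b$.

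Since $J=Q$, the functions $a^\top Q^{-1}s$ with $a\in M^\perp$ are the linear combinations of the scores that are uncorrelated with both variables. We can thus choose $a_0\in M^\perp$ with
$$a_0^\top Q^{-1}s=(y_1-1/3)(y_2-1/2).$$
Under $H$, the third central moment of the first variable is $2/27$, and the variance of the second is $1/4$. Under $H_{ta_0}$, the first success probability is therefore $1/3+t^2/108+O(t^3)$. The target is its logit:
$$\tau(H_{ta_0})=-\log2+t^2/24+O(t^3).$$
The derivation of (11) did not use $\gamma(H)>0$. The two targets there now differ by at least $ct^2$, which is of order $r/n$. ∎
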